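# The largest slope bias that escapes the Tobit score test

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we ask how wrong the Tobit maximum likelihood estimator can be when the index-based score test of Li, Song, Wang and Zhang (2026) does not reject. We keep the linear latent model and let the errors have an unknown distribution, independent of the covariates. Non-rejection guarantees the direction of the slope vector at the rate $n^{-1/2}$, without a linearity condition on the design. The guarantee for its length depends on the tails of the index. With a bounded index, some error distributions make the estimator inconsistent while the limiting power equals the nominal level. With Gaussian covariates, the largest undetected bias is $n^{-R^2/2+o(1)}$, where $R^2$ is the coefficient of determination of the latent regression. We prove matching upper and lower bounds for this exponent. The proofs rest on a differential identity linking the conditional means of the location and scale scores. The same identity shows that cumulating the scale score along the index restores the rate $n^{-1/2}$ for the whole slope vector.

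## 1 Introduction

The Tobit model is a standard tool for economic outcomes with a mass at zero, such as hours worked or spending on durable goods. Its normality assumption matters more than in uncensored regression, because non-normal errors generally make the estimated slopes inconsistent (Arabmazar and Schmidt, 1982). A researcher who runs a specification test therefore usually wants to know whether the slopes can be trusted.

The tests closest to our question follow two lines. The first examines finitely many moments or compares two estimators. Nelson (1981) and Newey (1987) developed Hausman-type tests, and Chesher and Irish (1987) built diagnostics from generalized residuals. Newey (1985) showed that tests based on finitely many moments can miss misspecification that biases the estimator.

The second line checks a continuum of moments. Stute and Zhu (2002) cumulated residuals along an estimated index. Li et al. (2026) applied this idea to the generalized Tobit residual and justified a multiplier bootstrap. They proved consistency whenever the residual has a nonzero conditional mean given the pseudo-true index. That condition does not say which error distributions are detected, or how large a bias can remain after non-rejection.

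Our contribution is threefold. First, we show that the test excludes inconsistent slopes under every fixed error law if and only if the index is unbounded. Second, we find the exact exponent of the largest undetected bias over a class of error laws. For Gaussian covariates this bias is $n^{-R^2/2+o(1)}$. Third, we show that a second marked process, computed from the same fit and the same multipliers, reduces the undetected error to the order $n^{-1/2}$. To our knowledge, these questions have not been studied before.

Several ideas come from related work. Ruud (1983) and Li and Duan (1989) obtained consistency up to scale from a linearity condition on the covariates. We obtain it from non-rejection, by adapting a monotonicity argument from single-index estimation (Kalai and Sastry, 2009; Balabdaoui et al., 2019; Gollakota et al., 2023). Rates that depend on tails are familiar from identification at infinity (Andrews and Schafgans, 1998; Khan and Tamer, 2010). Here the slow rate belongs to the diagnostic, since the slopes themselves can be estimated at the parametric rate under independence and regularity conditions (Honoré and Powell, 1994).

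Section 2 sets out the framework and the identity. Section 3 states the results, Section 4 gives examples, and Section 5 concludes. The assumptions and proofs are in Appendix A.

## 2 The Score Test under Non-normal Errors

### 2.1 Testing Framework

We observe $n$ independent copies of $(Y,X)$, where $X\in\mathbb R^p$, $p$ is fixed, and
$$Y=\max(0,\ \alpha_0+X^\top\beta_0+\sigma_0e).$$
The error $e$ is independent of $X$ and has law $F$. The law of $X$ and the parameters are fixed, with $\beta_0\ne0$ and $\sigma_0>0$. The true index $T_0=(\alpha_0+X^\top\beta_0)/\sigma_0$ has a density $f$, which is positive exactly on an open interval $J$.

Put $d=I(Y>0)$ and $Z=(1,X^\top,-Y)^\top$. The error law ranges over
$$\mathcal F=\big\{F:\ Ee=0,\ \ Ee^2=1,\ \ E|e|^5\le K,\ \ \lambda_{\min}\big(E[dZZ^\top]\big)\ge1/K\big\}.$$
Here $K$ is any constant for which the standard normal law $\Phi$ satisfies both inequalities strictly. The eigenvalue condition excludes degenerate Tobit fits.

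Let $\bar\Phi=1-\Phi$, $h=\phi/\bar\Phi$ and $\nu(t)=h(t)-t$. We use the facts (Sampford, 1953)
$$\nu>0,\qquad h'=h\nu\in(0,1),\qquad h''>0.\tag{1}$$

The Tobit log-likelihood is concave in $\theta=(\alpha,\beta^\top,1)^\top/\sigma$ (Olsen, 1978). With $T_\theta=(\alpha+X^\top\beta)/\sigma$, define the marks
$$m_\theta=d\Big(\frac Y\sigma-T_\theta\Big)-(1-d)h(T_\theta),\qquad q_\theta=d\Big\{\frac Y\sigma\Big(\frac Y\sigma-T_\theta\Big)-1\Big\}.$$
The score is $s_\theta=(m_\theta,\ m_\theta X^\top,\ -\sigma q_\theta)^\top$. Thus $m$ is the generalized residual and $q$ is a scale score. Let $\hat\theta$ be the maximum likelihood estimator and $\theta^*=\theta^*(F)$ the solution of $E_Fs_\theta=0$. Their slope vectors are $\hat\beta$ and $\beta^*$.

For $g\in\{m,q\}$, the marked process and its bootstrap version are
$$U_n^g(t)=n^{-1/2}\sum_i g_{\hat\theta,i}I(T_{\hat\theta,i}\le t),$$
$$U_n^{g*}(t)=n^{-1/2}\sum_iV_i\big[g_{\hat\theta,i}I(T_{\hat\theta,i}\le t)-G_n^g(t)^\top H_n^{-1}s_{\hat\theta,i}\big].$$
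The multipliers $V_i$ are independent standard normal variables. The quantities $G_n^g(t)$ and $H_n$ are the sample means of $-(\partial_\theta g_\theta) I(T_\theta\le t)$ and $-\partial_\theta s_\theta$ at $\hat\theta$.

Fix a level $\tau\in(0,1)$. Let $\mathcal A_n$ be the event that $KS_n=\sup_t|U_n^m(t)|$ does not exceed the conditional $(1-\tau)$-quantile of $\sup_t|U_n^{m*}(t)|$. This is non-rejection by the unknown-scale test of Li et al. (2026), the version used in their applications. The change of parametrization does not alter the test, because the sample score vanishes at $\hat\theta$.

We call $F$ *invisible* if $E(m_{\theta^*}\mid T_{\theta^*})=0$ almost surely.

### 2.2 An Identity for the Two Scores

Call $\theta$ *aligned* if $T_\theta=c_0+c_1T_0$ with $c_1>0$. In that case put $b=\sigma_0/(c_1\sigma)$ and $\xi=c_0-c_1e$. Then
$$Y/\sigma=b\,(T_\theta-\xi)_+,\qquad \beta=\beta_0/b.\tag{2}$$
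So $b>1$ means that the fitted slopes are attenuated, and $b<1$ that they are inflated.

Let $S(t)=P(\xi<t)$, $A(t)=bE(t-\xi)_+$ and $A_2(t)=b^2E(t-\xi)_+^2$. The conditional means of $m_\theta$ and $q_\theta$ given $X$ are $M(T_\theta)$ and $Q(T_\theta)$, where
$$M=A+\nu S-h,\qquad Q=A_2-tA-S.\tag{3}$$
Put $k=(1-t\nu)/\nu^2$. By (1), $k=1+(1/\nu)'>1$.

The function $Q+M/\nu=A_2-tA+(A-h)/\nu$ is locally absolutely continuous, even if $\xi$ has atoms. It tends to zero at $-\infty$ because $E\xi^2<\infty$. Since $A'=bS$ and $A_2'=2bA$, its derivative is
$$(2b-1)A-tbS+\frac{bS}\nu-h+(k-1)(A-h)=2(b-1)A+bk\nu S+k(A-h).$$
Hence, almost everywhere,
$$\Big(Q+\frac M\nu\Big)'=(b-1)\Lambda+kM,\qquad \Lambda=2A+k\nu S.\tag{4}$$
The weight $\Lambda$ is positive wherever $S$ is. Wherever the generalized residual has conditional mean zero, the slope of $Q$ therefore has the sign of $b-1$, whatever the error law.

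## 3 Asymptotic Properties

Assumptions (A1) and (A2) are regularity conditions on the design. They hold, for example, for nonsingular Gaussian covariates and for the uniform law on a rectangle in $\mathbb R^2$.

### 3.1 Fixed Alternatives

**Theorem 3.1.** *Suppose that (A1) holds and $F\in\mathcal F$. If $F$ is not invisible, then $P_F(\mathcal A_n)\to0$. If $F$ is invisible, then $P_F(\mathcal A_n)\to1-\tau$ and:*

*(i) $E(m_{\theta^*}\mid X)=0$ almost surely, and $\beta^*=\beta_0/b$ for some $b>0$;*

*(ii) $\operatorname{sign}E(q_{\theta^*}T_{\theta^*})=\operatorname{sign}(b-1)$;*

*(iii) if $J$ is unbounded then $b=1$, and if $J=\mathbb R$ then $F=\Phi$.*

*If $J$ is bounded, every weak neighborhood of $\Phi$ contains invisible laws in $\mathcal F$ with $b>1$ and invisible laws in $\mathcal F$ with $b<1$.*

When $J=\mathbb R$, a test aimed at the functional form is thus also consistent against every non-normal law in $\mathcal F$. By part (i), replacing the index by the full covariate vector would not remove any of the invisible laws.

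### 3.2 The Largest Undetected Bias

We now let the error law vary with $n$. The direction of the slope vector remains protected at the parametric rate.

**Theorem 3.2.** *Under (A1) and (A2),*
$$\lim_{C\to\infty}\limsup_{n\to\infty}\sup_{F\in\mathcal F}P_F\Big(\mathcal A_n,\ \Big\|\frac{\hat\beta}{\|\hat\beta\|}-\frac{\beta_0}{\|\beta_0\|}\Big\|>\frac C{\sqrt n}\Big)=0.$$

The guarantee for the length depends on the tails. Assumption (A3) requires a log-concave index density with $\log f(t)=-\kappa t^2/2+o(t^2)$. Put
$$\varrho=\frac1{1+\kappa}.$$
For Gaussian covariates, $\kappa=\sigma_0^2/\operatorname{Var}(X^\top\beta_0)$, so that
$$\varrho=\frac{\operatorname{Var}(X^\top\beta_0)}{\operatorname{Var}(X^\top\beta_0)+\sigma_0^2}=R^2.$$
The following is our main result.

**Theorem 3.3.** *Suppose that (A1)–(A3) hold.*

*(i) For every $r<\varrho/2$,*
$$\sup_{F\in\mathcal F}P_F\big(\mathcal A_n,\ \|\hat\beta-\beta_0\|>n^{-r}\big)\to0.$$

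*(ii) For every $r\in(\varrho/2,1/2)$ and either choice of sign, there are $F_n\in\mathcal F$ with $F_n\Rightarrow\Phi$, and numbers $b_n=1\pm n^{-r+o(1)}$, such that under $F_n$,*
$$P_{F_n}(\mathcal A_n)\to1-\tau,\qquad \hat\beta=\beta_0/b_n+O_p(n^{-1/2}).$$

Under the laws in part (ii), the limiting power equals the nominal level. Yet the Wald interval for any nonzero slope has coverage tending to zero, also conditionally on non-rejection.

**Remark 1:** These laws satisfy $E|E(m_{\theta_n}\mid X)|=o(n^{-1/2})$ at a parameter $\theta_n$ with slope $\beta_0/b_n$. All moments $E[m_{\theta_n}w(X)]$ with $|w|\le1$ are therefore negligible. The slow rate comes from the choice of mark, and conditioning on more covariates does not cure it.

### 3.3 Adding the Scale Score

Identity (4) suggests the statistic
$$KS_n^+=\max_{g\in\{m,q\}}\sup_t|U_n^g(t)|.$$
Let $\mathcal A_n^+$ be the event that $KS_n^+$ does not exceed the conditional $(1-\tau)$-quantile of $\max_g\sup_t|U_n^{g*}(t)|$. Both bootstrap processes use the same multipliers.

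**Theorem 3.4.** *Under (A1) and (A2), $P_\Phi(\mathcal A_n^+)\to1-\tau$, and*
$$\lim_{C\to\infty}\limsup_{n\to\infty}\sup_{F\in\mathcal F}P_F\big(\mathcal A_n^+,\ \|\hat\beta-\beta_0\|>C/\sqrt n\big)=0.$$

This theorem includes bounded indices. Its rate cannot be improved, since $n^{-1/2}$ is the order of the estimation error under normality. The procedure requires neither smoothing nor a second estimator.

## 4 Analytical Examples

**A Gaussian design.** The unknown-scale experiment of Li et al. (2026) has null model $Y^*=1+X_1+X_2+2e$. With independent standard normal covariates, $R^2=1/3$. Over $\mathcal F$, non-rejection guarantees the slopes only to within $n^{-1/6+o(1)}$. With the scale score added, the guarantee is of order $n^{-1/2}$.

**The index-invisible design.** Li et al. also study $Y^*=X_1+\gamma(X_2^2-1)+e$, with $X_1,X_2,e$ independent standard normal. By the symmetry $X_2\mapsto-X_2$ and uniqueness, the pseudo-true coefficient of $X_2$ is zero. The pseudo-true fit is therefore the fit on $X_1$ alone. The composite error is independent of $X_1$ and is non-normal for $\gamma\neq0$. By Theorem 3.1(iii), the index restriction fails. This alternative is thus visible to the unknown-scale test for every $\gamma\ne0$.

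**A bounded design.** The invisible bias need not be small. For every
$$0<b<1+\sqrt{2/\pi}\approx1.80,$$
there is a model with one uniform covariate and true slope $b$ in which $\hat\beta\to1$ in probability and $P(\mathcal A_n)\to1-\tau$. The estimator can therefore overstate the slope by an arbitrary factor without detection. The construction is given at the end of Appendix A.

## 5 Conclusion

Under independent errors, passing the Tobit score test supports the estimated ratios of coefficients at the parametric rate. It supports their magnitudes at a rate set by the tails of the index, and it does not guarantee their consistency when the index is bounded. Cumulating the scale score removes this gap. Our results concern fixed dimension and do not cover heteroskedastic errors. We have not determined the $n^{o(1)}$ factor in Theorem 3.3.

## References

Andrews, D. W. K. and Schafgans, M. M. A. (1998). Semiparametric estimation of the intercept of a sample selection model. *Review of Economic Studies* 65, 497–517.

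Arabmazar, A. and Schmidt, P. (1982). An investigation of the robustness of the Tobit estimator to non-normality. *Econometrica* 50, 1055–1063.

Balabdaoui, F., Groeneboom, P. and Hendrickx, K. (2019). Score estimation in the monotone single-index model. *Scandinavian Journal of Statistics* 46, 517–544.

Chesher, A. and Irish, M. (1987). Residual analysis in the grouped and censored normal linear model. *Journal of Econometrics* 34, 33–61.

Davydov, Y. A., Lifshits, M. A. and Smorodina, N. V. (1998). *Local Properties of Distributions of Stochastic Functionals*. American Mathematical Society.

Gollakota, A., Gopalan, P., Klivans, A. R. and Stavropoulos, K. (2023). Agnostically learning single-index models using omnipredictors. arXiv:2306.10615.

Honoré, B. E. and Powell, J. L. (1994). Pairwise difference estimators of censored and truncated regression models. *Journal of Econometrics* 64, 241–278.

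Kalai, A. T. and Sastry, R. (2009). The Isotron algorithm: high-dimensional isotonic regression. *Conference on Learning Theory*.

Khan, S. and Tamer, E. (2010). Irregular identification, support conditions, and inverse weight estimation. *Econometrica* 78, 2021–2042.

Li, K.-C. and Duan, N. (1989). Regression analysis under link violation. *Annals of Statistics* 17, 1009–1052.

Li, X., Song, X., Wang, X. and Zhang, F. (2026). A multiplier bootstrap score test for Tobit specification. arXiv:2610.28169.

Nelson, F. D. (1981). A test for misspecification in the censored normal model. *Econometrica* 49, 1317–1329.

Newey, W. K. (1985). Generalized method of moments specification testing. *Journal of Econometrics* 29, 229–256.

Newey, W. K. (1987). Specification tests for distributional assumptions in the Tobit model. *Journal of Econometrics* 34, 125–145.

Newey, W. K. and McFadden, D. (1994). Large sample estimation and hypothesis testing. *Handbook of Econometrics* 4, 2111–2245.

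Olsen, R. J. (1978). Note on the uniqueness of the maximum likelihood estimator for the Tobit model. *Econometrica* 46, 1211–1215.

Ruud, P. A. (1983). Sufficient conditions for the consistency of maximum likelihood estimation despite misspecification of distribution in multinomial discrete choice models. *Econometrica* 51, 225–228.

Sampford, M. R. (1953). Some inequalities on Mill's ratio and related functions. *Annals of Mathematical Statistics* 24, 130–132.

Stute, W. and Zhu, L.-X. (2002). Model checks for generalized linear models. *Scandinavian Journal of Statistics* 29, 535–545.

van der Vaart, A. W. and Wellner, J. A. (1996). *Weak Convergence and Empirical Processes*. Springer.

## Appendix A: Proofs

Write $N=1+\|X\|$. The assumptions are as follows.

- **(A1)** $X$ has a Lebesgue density and $EN^5<\infty$. The density $f$ of $T_0$ is positive on an open interval $J$ and zero elsewhere.
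- **(A2)** $f$ has bounded variation and $\sup_tf(t)E(N^4\mid T_0=t)<\infty$. A version of $t\mapsto E(X\mid T_0=t)$ is the sum of an affine function and a Lipschitz function of bounded variation on $\mathbb R$.
- **(A3)** $J=\mathbb R$, $f$ is log-concave, and $-2t^{-2}\log f(t)\to\kappa\in[0,\infty)$ as $|t|\to\infty$.

Recall that $\nu(t)\sim1/t$ as $t\to+\infty$ and $\nu(t)\sim|t|$ as $t\to-\infty$. Hence $\nu$, $1/\nu$, $k$ and their derivatives grow at most polynomially, and $k(t)\to1$ as $t\to-\infty$.

Define the population discrepancies
$$\Delta(\theta,F)=\|E_Fs_\theta\|+\sup_t|E_F[m_\theta I(T_\theta\le t)]|,$$
$$\Delta^+(\theta,F)=\Delta(\theta,F)+\sup_t|E_F[q_\theta I(T_\theta\le t)]|.$$
Let $\|u\|_{BV}$ be the supremum norm of $u$ plus its total variation. Integration by parts gives
$$|E[m_\theta u(T_\theta)]|\le\Delta\|u\|_{BV},\qquad |E[q_\theta u(T_\theta)]|\le\Delta^+\|u\|_{BV}.\tag{5}$$

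**Lemma A.1.** *Under (A1), $\mathcal F$ is weakly compact, and $\theta^*(F)$ exists, is unique and is continuous in $F$. If $(\theta_n,F_n)\to(\theta,F)$, then $E_{F_n}(m_{\theta_n}\mid X)\to E_F(m_\theta\mid X)$ in $L^2$. If also $\Delta(\theta_n,F_n)\to0$, then $\Delta(\theta,F)=0$.*

**Proof.** If $F_n\Rightarrow F$, realize the errors so that $e_n\to e$ almost surely, independently of $X$. Since $T_0+e$ has a density, the censoring indicators converge almost surely. On compact parameter sets, $m_\theta$, $q_\theta$, $s_\theta$ and their first derivatives are bounded by $C(N+|e|)^2$. This envelope has moments of order $5/2$ that are bounded over $\mathcal F$. All these functions, and $dZZ^\top$, therefore converge in $L^2$. This proves the $L^2$ claim and shows that the tight family $\mathcal F$ is closed.

The Hessian of the negative expected log-likelihood is at least $E[dZZ^\top]\succeq K^{-1}I$, and this criterion diverges as $1/\sigma\downarrow0$. It therefore has a unique minimizer. Pointwise convergence of convex criteria gives continuity of $\theta^*$.

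For the last claim, pass to the limit in $Es_{\theta_n}$, and in (5) for smooth compactly supported $u$. ∎

Fix a compact convex neighborhood $\Theta_0$ of $\theta^*(\mathcal F)$ in the parameter space. Note that $\Delta(\theta,F)=0$ if and only if $\theta=\theta^*(F)$ and $F$ is invisible.

**Lemma A.2.** *Suppose that (A1) holds.*

*(a) Uniformly in $F\in\mathcal F$, $P_F(\hat\theta\in\Theta_0)\to1$, and both $\sqrt n\,\Delta(\hat\theta,F)I(\mathcal A_n)$ and $\sqrt n\,\Delta^+(\hat\theta,F)I(\mathcal A_n^+)$ are $O_p(1)$.*

*(b) Let $F_n\Rightarrow F$ in $\mathcal F$ and $\theta_n\to\theta^*(F)$, where the limit is aligned. Suppose that*
$$E_{F_n}|E_{F_n}(m_{\theta_n}\mid X)|+\|E_{F_n}s_{\theta_n}\|=o(n^{-1/2}).\tag{6}$$
*Then $\hat\theta-\theta_n=O_p(n^{-1/2})$ and $P_{F_n}(\mathcal A_n)\to1-\tau$.*

*(c) $P_\Phi(\mathcal A_n^+)\to1-\tau$.*

**Proof.** (a) By compactness, it suffices to consider sequences $F_n\Rightarrow F$. The average log-likelihood is concave and converges pointwise in probability. Hence $\hat\theta\to\theta^*(F)$ in probability (Newey and McFadden, 1994, Theorem 2.7).

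Let $\mathcal C$ consist of the coordinates of $s_\theta$ and the functions $g_\theta I(T_\theta\le t)$, for $\theta\in\Theta_0$, $t\in\mathbb R$ and $g\in\{m,q\}$. These are Lipschitz parametric families multiplied by indicators of half-spaces. So $\mathcal C$ has polynomial uniform covering numbers relative to the envelope in Lemma A.1.

Write $\mathbb G_n$ for the centered empirical process. By van der Vaart and Wellner (1996, Theorems 2.14.1 and 2.8.3), $E\sup_{\mathcal C}|\mathbb G_n|$ is bounded and $\mathcal C$ is Donsker, both uniformly over $\mathcal F$. The same holds after multiplying $\mathcal C$ by an independent normal variable.

Since the sample score vanishes, $\sqrt n\,\Delta(\hat\theta,F_n)\le KS_n+O_p(1)$, and likewise for $\Delta^+$ and $KS_n^+$. Moreover, $\sup_t\|G_n^g(t)\|=O_p(1)$ and $H_n\succeq n^{-1}\sum_id_iZ_iZ_i^\top$. The bootstrap statistics are thus $O_p(1)$. By Markov's inequality, so are their conditional quantiles. This proves (a).

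(b) Let $G$ and $H$ be the population versions of $G_n^m$ and $H_n$ at $(\theta^*,F)$. Expanding the likelihood equations and using (6) gives
$$\sqrt n(\hat\theta-\theta_n)=H^{-1}\mathbb G_ns_{\theta^*}+o_p(1).$$
Also by (6), $E_{F_n}[m_{\theta_n}I(T_\theta\le t)]=o(n^{-1/2})$ uniformly in $(\theta,t)$. Expanding $m_\theta-m_{\theta_n}$ shows that $\sqrt nE_{F_n}[m_\theta I(T_\theta\le t)]$, evaluated at $\theta=\hat\theta$, equals $-G(t)^\top\sqrt n(\hat\theta-\theta_n)+o_p(1)$ uniformly in $t$.

Because $T_{\theta^*}$ has no atoms, asymptotic equicontinuity now yields, uniformly in $t$,
$$U_n^m(t)=\mathbb G_n\Sigma(t)+o_p(1),\qquad U_n^{m*}(t)=n^{-1/2}\sum_iV_i\Sigma_i(t)+o_p(1),$$
where
$$\Sigma(t)=m_{\theta^*}I(T_{\theta^*}\le t)-G(t)^\top H^{-1}s_{\theta^*}.$$
Here $E_F\Sigma(t)=0$. Both leading terms are asymptotically equicontinuous, and the second is conditionally Gaussian. Their covariances converge to $E_F[\Sigma(t)\Sigma(t')]$. They therefore have the same Gaussian limit, the second conditionally in probability.

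This limit is not identically zero. Otherwise the functions $m_{\theta^*}I(T_{\theta^*}\le t)$ would span a finite-dimensional space. That is impossible, because $T_{\theta^*}$ has no atoms and the eigenvalue condition gives $P(m_{\theta^*}\ne0)>0$. The supremum norm of a nonzero centered tight Gaussian process has a continuous law (Davydov et al., 1998, Theorem 11.1). This proves (b).

(c) Under $\Phi$, both marks have conditional mean zero given $X$. The proof of (b) applies to the pair. ∎

**Lemma A.3.** *Under (A1), if $\Delta(\theta,F)=0$, then $E(m_\theta\mid X)=0$ almost surely and $\theta$ is aligned.*

**Proof.** Write $T=T_\theta$ and $\pi(x)=P(e>-x)$. Then $E(m_\theta\mid X)=\Psi(T_0,T)$, where
$$\Psi(x,t)=(\sigma_0/\sigma)E(x+e)_++\nu(t)\pi(x)-h(t).$$
This function is nondecreasing in $x$, and strictly increasing in $x$ on $\{\pi>0\}$. By (1),
$$\partial_t\Psi(x,t)=-\pi(x)-h'(t)\{1-\pi(x)\}\le-h'(t)<0.\tag{7}$$

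Let $T_0'$ be a conditionally independent copy of $T_0$ given $T$. The hypothesis gives $E[\Psi(T_0,T)\mid T]=0$ and $E[\Psi(T_0,T)T_0]=0$. Therefore
$$E\big[\{\Psi(T_0,T)-\Psi(T_0',T)\}(T_0-T_0')\big]=0.$$
The integrand is nonnegative, so $\Psi(T_0,T)=\Psi(T_0',T)$ almost surely. Thus $\Psi(T_0,T)$ equals its conditional mean given $T$, which is zero.

By (7), the zero set of $\Psi$ has planar measure zero, so $(T_0,T)$ has no joint density. Since $X$ has a density, $T=c_0+c_1T_0$. Finally, $\Psi=0$ forces $\pi(T_0)>0$. If $c_1\le0$, then $x\mapsto\Psi(x,c_0+c_1x)$ would be strictly increasing on $\{\pi>0\}$ and could not vanish almost surely. ∎

**Lemma A.4.** *Suppose that (A1) and (A2) hold, that $(\theta_n,F_n)\to(\theta,F)$, and that $\Delta_n=\Delta(\theta_n,F_n)\to0$. Then there are aligned parameters $\bar\theta_n$ such that*
$$\|\theta_n-\bar\theta_n\|+\Delta(\bar\theta_n,F_n)=O(\Delta_n),\qquad \Delta^+(\bar\theta_n,F_n)=O\big(\Delta^+(\theta_n,F_n)\big).$$

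**Proof.** Write $T_n=T_{\theta_n}=\bar T_n+\eta_n\zeta_n$, where $\bar T_n$ is the $L^2$ projection on the span of $1$ and $T_0$, $\eta_n\ge0$, and $E\zeta_n^2=1$. Let $\bar\theta_n$ have index $\bar T_n$ and the same scale as $\theta_n$. By Lemmas A.1 and A.3, $\eta_n\to0$ and $\bar\theta_n$ is eventually aligned. We may assume $\eta_n>0$. Arguing along subsequences, we may also assume that the coefficients of the affine function $\zeta_n$ converge, with limit $\zeta$.

*Step 1 (the transverse component).* By (A2), $E(\zeta_n\mid T_0)=\chi_n(\bar T_n)$, where $\chi_n$ is the sum of an affine function and a Lipschitz function of bounded variation. All the associated constants are bounded in $n$. Put $\tilde\zeta_n=\zeta_n-\chi_n(\bar T_n)$ and $\Psi_n=E(m_{\theta_n}\mid X)$.

The variable $\tilde\zeta_n$ is orthogonal to functions of $T_0$, and $T_n-\eta_n\tilde\zeta_n$ is such a function. In $E(\Psi_n\tilde\zeta_n)$ we may therefore subtract from $\Psi_n$ its value at the index $T_n-\eta_n\tilde\zeta_n$. By (7) and the monotonicity of $h'$,
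$$-E(\Psi_n\tilde\zeta_n)\ge\eta_nE\big[h'(T_n-\eta_n|\tilde\zeta_n|)\tilde\zeta_n^2\big].$$
By Fatou's lemma, the last expectation has lower limit at least $E[h'(T_\theta)\operatorname{Var}(\zeta\mid T_0)]$. This is positive because $(\zeta,T_0)$ has a density.

On the other hand,
$$E(\Psi_n\tilde\zeta_n)=E(\Psi_n\zeta_n)-E[\Psi_n\chi_n(T_n)]+E[\Psi_n\{\chi_n(T_n)-\chi_n(\bar T_n)\}].$$
The first two terms are $O(\Delta_n)$, by the definition of $\Delta$ and (5). The third is at most $C\eta_n\|\Psi_n\|_2$ in absolute value, which is $o(\eta_n)$ by Lemmas A.1 and A.3. Hence $\eta_n=O(\Delta_n)$.

*Step 2 (the discrepancies).* Passing from $\theta_n$ to $\bar\theta_n$ changes the marks and the score by $O(\eta_n)$ in $L^1$. The indicators change only on a set of the form $\{|T_0-t|\le C\eta_nN\}$, and the absolute marks have conditional means at most $CN^2$. By (A2), uniformly in $t$,
$$E[N^2I(|T_0-t|\le\eta N)]\le\sum_{j\ge0}4^{j+1}P(N\ge2^j,\ |T_0-t|\le2^{j+1}\eta)\le C\eta\sum_{j\ge0}2^{-j}.$$
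Both discrepancies therefore change by $O(\eta_n)$. ∎

**Lemma A.5.** *Suppose that (A1) holds, and that either $J$ is bounded or (A3) holds. For either sign and all large $L$, there are $F_L\in\mathcal F$ and an aligned $\theta_L$ such that $EQ(T_{\theta_L})=0$ and*
$$|M(t)|\le CL^5\phi(L)(1+t^2)I(|t|\ge L-1).$$
*As $L\to\infty$, $(\theta_L,F_L)\to(\theta^*(\Phi),\Phi)$ and $b_L-1=\pm e^{-(1+o(1))L^2/2}$.*

**Proof.** *Step 1 (laws with $M=0$ on an interval).* Take $t_1<t_2$, $y\ge0$ with $y>t_1$, and $b>0$ such that
$$b-1<\nu(t_1)(y-t_1).\tag{8}$$
Put $a=h(t_1)/\{y+\nu(t_1)\}\in(0,1)$, and solve the linear equation
$$\tilde S'=h(1-\tilde S)-(b-1)\tilde S/\nu,\qquad \tilde S(t_1)=a.\tag{9}$$
If $b\le1$, the solution increases while it is below one and cannot cross one downwards. If $b>1$, it stays in $(0,1)$, and $v=\nu\tilde S'$ satisfies
$$v(t_1)=a\{\nu(t_1)(y-t_1)-(b-1)\}>0,\qquad v'=h''(1-\tilde S)-(h'+b-1)v/\nu.$$
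Since $h''>0$, $v$ stays positive. In both cases $\min(1,\tilde S)$ is nondecreasing on $[t_1,\infty)$.

Let $\xi$ have an atom of mass $a$ at $t_1-y/b$, distribution function $\min(1,\tilde S)$ on $[t_1,t_2)$, and its remaining mass at $t_2$. This law is weakly continuous in $(b,y)$. Let $t_*$ be its largest support point.

By (3), $M(t_1+)=ay+\nu(t_1)a-h(t_1)=0$. By (9), on $(t_1,t_*)$,
$$M'=(b-1)S-h\nu(1-S)+\nu S'=0.$$
Identity (4) then gives
$$M(t)=0,\qquad Q(t)=Q_0+(b-1)\int_{t_1}^t\Lambda\qquad(t_1<t<t_*),\tag{10}$$
where $Q_0=a(y^2-t_1y-1)$.

*Step 2 (closeness to the normal law).* Take $t_1=-L$, $t_2=L$, $y\in\{0,1\}$ and $|b-1|\le L\phi(L)$. Then (8) holds for large $L$, and $a\sim\phi(L)/L$. Equation (9) integrates to
$$1-\tilde S(t)=\bar\Phi(t)\Big\{\frac{1-a}{\Phi(L)}+(b-1)\int_{-L}^t\frac{\tilde S}{\nu\bar\Phi}\Big\}.$$
Since $\nu\bar\Phi$ is decreasing and $1/\nu(t)\le CL$ for $t\le L$, we get $|\tilde S-\Phi|\le CL^3\phi(L)$ on $[-L,t_*]$. Whether $t_*=L$ or $\tilde S(t_*)=1$, it follows that $\bar\Phi(t_*)\le CL^3\phi(L)$. Hence $t_*>L-1$ for large $L$, and
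$$\sup_t|S(t)-\Phi(t)|\le CL^3\phi(L).$$

As $\xi$ is supported in $[-L-2,L]$, all its moments and absolute moments converge to the normal ones. Both functions in (3) vanish when $S=\Phi$ and $b=1$. Integrating the last bound therefore gives
$$|M(t)|+|Q(t)|\le CL^5\phi(L)(1+t^2)\qquad\text{for all }t.\tag{11}$$

Let $c_0$ and $c_1$ be the mean and standard deviation of $\xi$. Let $F_L$ be the law of $(c_0-\xi)/c_1$, and let $\theta_L$ have index $T=c_0+c_1T_0$ and scale $\sigma_0/(bc_1)$. Then (2) holds. Uniformly in $b$, $(\theta_L,F_L)\to(\theta^*(\Phi),\Phi)$, and $F_L\in\mathcal F$ for large $L$.

*Step 3 (the scale equation).* The index has exponentially decaying tails under either hypothesis. By (10) and (11), uniformly in $b$,
$$EQ(T)=Q_0\{1+o(1)\}+(b-1)\{\lambda_0+o(1)\}+o(\phi(L)/L).$$
Here $\lambda_0=E\int_{-\infty}^{T_0}\Lambda\in(0,\infty)$, computed at $S=\Phi$ and $b=1$.

We have $Q_0\sim-\phi(L)/L$ if $y=0$, and $Q_0\sim\phi(L)$ if $y=1$. So $EQ(T)$ has opposite signs at $b=1\pm L\phi(L)$. It is continuous in $b$, so it has a root $b_L$, and $b_L-1\sim-Q_0/\lambda_0$. The two values of $y$ give the two signs. The bound on $M$ follows from (10) and (11). ∎

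**Proof of Theorem 3.1.** If $F$ is not invisible, Lemma A.1 gives $\inf_{\Theta_0}\Delta(\cdot,F)>0$. Lemma A.2(a) then gives $P_F(\mathcal A_n)\to0$.

Let $F$ be invisible. Lemma A.3 gives (i), and Lemma A.2(b) gives $P_F(\mathcal A_n)\to1-\tau$. Write $T=T_{\theta^*}$, whose density is positive on $J^*=c_0+c_1J$. Since $M=0$ almost everywhere on $J^*$, we have $S>0$ there. By (4), $Q$ agrees almost everywhere on $J^*$ with the function $Q+M/\nu$, whose derivative $(b-1)\Lambda$ has the sign of $b-1$. As $EQ(T)=0$, we have $E[Q(T)T]=\operatorname{Cov}(Q(T),T)$, and (ii) follows.

If $J$ is unbounded below, then $Q(t)=(b-1)\int_{-\infty}^t\Lambda$ almost everywhere on $J^*$, and $EQ(T)=0$ forces $b=1$. If $J$ is unbounded above, then $M(t)/t\to b-1$ as $t\to\infty$ forces $b=1$.

If $J=\mathbb R$, then $S=(h-A)/\nu$ everywhere, by left-continuity. So $S$ is continuous, and hence continuously differentiable. The equation $M'=0$ reads $S'=h(1-S)$, and $S(-\infty)=0$ gives $S=\Phi$. Thus $F=\Phi$, $c_0=0$ and $c_1=1$. This proves (iii).

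If $J$ is bounded, Lemma A.5 gives $M(T_{\theta_L})=0$ almost surely and $EQ(T_{\theta_L})=0$ for large $L$. Hence $\Delta(\theta_L,F_L)=0$, which proves the last statement. ∎

**Proof of Theorem 3.2.** We claim that the distance between the two directions is at most $C\Delta(\theta,F)$ on $\Theta_0\times\mathcal F$, with any convention at $\beta=0$. Otherwise there is a convergent sequence $(\theta_n,F_n)$ along which the ratio diverges. The distance is bounded, so $\Delta_n\to0$. Lemma A.4 shows that the slope of $\theta_n$ is $\beta_0/b_n+O(\Delta_n)$, where $b_n$ has a positive finite limit. This is a contradiction. Lemma A.2(a) completes the proof. ∎

**Proof of Theorem 3.3.** *Step 1 (reduction).* By Lemma A.2(a), part (i) follows if, for each $\varrho'\in(0,\varrho)$,
$$\|\beta-\beta_0\|\le C\Delta(\theta,F)^{\varrho'}\qquad\text{on }\Theta_0\times\mathcal F.$$
Theorem 3.1 covers the case $\Delta=0$. By compactness and Lemma A.4, it suffices to take a convergent sequence of aligned pairs with discrepancy $O(\Delta_n)$, where $0<\Delta_n\to0$, and show that $|b_n-1|\le\Delta_n^{\varrho+o(1)}$.

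By Lemma A.1 and the proof of Theorem 3.1, $(b,c_0,c_1)\to(1,0,1)$ along this sequence. Define $L\to\infty$ by $\Delta_n=e^{-(1+\kappa)L^2/2}$. Write $x\lessapprox x'$ for $x\le x'e^{o(L^2)}$. We must show that $|b-1|\lessapprox e^{-L^2/2}$.

Let $f_n$ be the density of the aligned index $T$. By (A3), $1/f_n$ is convex, and its values at $\pm(L+1)$ are $\lessapprox e^{\kappa L^2/2}$. Applying (5) to $u/f_n$ gives
$$\Big|\int uM\Big|\lessapprox e^{-L^2/2}\tag{12}$$
whenever $u$ is supported in $[-L-1,L+1]$ and $\|u\|_{BV}$ is at most polynomial in $L$.

*Step 2 (attenuation, $b>1$).* Let $\bar P(t)=P(T>t)$. Integrate (4) from $-\infty$ to $T$ and take expectations. Fubini's theorem gives
$$(b-1)\int\Lambda\bar P=EQ(T)+\int uM,\qquad u=f_n/\nu-k\bar P.$$
The integral on the left is bounded away from zero, and $EQ(T)=O(\Delta_n)$. We bound $\int uM$ from above on four ranges.

- On $(-\infty,-L]$, we have $-2\le u\le0$ for large $n$, and $M\ge-h$ by (3). The contribution is at most $2\int_{-\infty}^{-L}h\le C\Phi(-L)$.
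- On $[-L,L]$, the bound (12) applies.
- On $[L,L^3]$, log-concavity makes $\bar P/f_n$ nonincreasing and bounded. So $u/f_n$ has a variation norm polynomial in $L$, and (5) bounds the contribution by $\Delta_ne^{o(L^2)}$.
- On $[L^3,\infty)$, we have $|M(t)|\le Ct$ and $|u(t)|\le Ce^{-ct}$. The contribution is $o(e^{-L^2})$.

Hence $b-1\lessapprox e^{-L^2/2}$.

*Step 3 (inflation, $b<1$).* Put $B=A-t$ and $\psi=\nu\bar\Phi$, so that $\psi'=-\psi/\nu$. By (3),
$$M=B-\nu(1-S)\le B,\qquad B'=bS-1\le b-1,$$
and
$$(B\psi^{-b})'=\psi^{-b}(b-1+bM/\nu).$$
Integrating the last equation over $[0,L]$ and dropping the negative term gives
$$B(L)\le C\psi(L)^b+b\int_0^L\Big\{\frac{\psi(L)}{\psi(t)}\Big\}^b\frac{M(t)}{\nu(t)}\,dt.$$
The factor in braces is monotone and at most one. By (12) and $b\to1$, we obtain $B(L)\lessapprox e^{-L^2/2}$.

For $t\ge L$, we have $M(t)\le B(L)-(1-b)(t-L)$. Integrating over $[L,L+1]$ and using (12) again,
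$$\frac{1-b}2\le B(L)-\int_L^{L+1}M\lessapprox e^{-L^2/2}.$$
This proves (i).

*Step 4 (sharpness).* Apply Lemma A.5 with $L^2=2r\log n$. Then $b_L=1\pm n^{-r+o(1)}$. By (A3),
$$E[(1+|T|)|M(T)|]\le e^{-(1+\kappa+o(1))L^2/2}=n^{-r/\varrho+o(1)}=o(n^{-1/2}).$$
We also have $EQ(T)=0$, and $\|E(X\mid T)\|\le C(1+|T|)$ by (A2). So (6) holds, and Lemma A.2(b) gives (ii). ∎

**Proof of Theorem 3.4.** The size statement is Lemma A.2(c). By Lemma A.2(a), it remains to show that $\|\beta-\beta_0\|\le C\Delta^+(\theta,F)$ on $\Theta_0\times\mathcal F$. By compactness and Lemma A.4, it suffices to prove $b_n-1=O(\Delta_n^+)$ along convergent aligned sequences with $\Delta_n^+\to0$.

Since $f$ has bounded variation, it is continuous at some point of $J$. So there is an interval on which the index densities $f_n$ are bounded away from zero for large $n$. Let $w\ge0$ be a nonzero smooth function supported there. Multiplying (4) by $w$ and integrating by parts gives
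$$(b_n-1)\int w\Lambda=-\int w'Q-\int(w'/\nu+wk)M.$$
The functions $w'/f_n$ and $(w'/\nu+wk)/f_n$ have bounded variation norms. By (5), the right side is $O(\Delta_n^+)$.

The limiting error law is invisible, so its weight $\Lambda$ is positive on the support of $w$. Hence $\int w\Lambda$ is bounded away from zero, and $b_n-1=O(\Delta_n^+)$. ∎

**Construction of the bounded design in Section 4.** Fix $0<b<1+\nu(0)$, where $\nu(0)=\sqrt{2/\pi}$. In Step 1 of the proof of Lemma A.5, take $t_1=0$ and $t_2=\eta$. Let $y$ range over a closed interval centered at one, small enough for (8) to hold. For small $\eta$, we have $t_*=\eta$ for all such $y$.

Let $X$ be uniform on $(0,\eta)$ and independent of $\xi$, and let $Y=b(X-\xi)_+$. At $(\alpha,\beta,\sigma)=(0,1,1)$, equation (10) gives
$$M(X)=0,\qquad EQ(X)=a(y^2-1)+O(\eta).$$
By the intermediate value theorem, some $y$ makes $EQ(X)=0$. Conditionally on $X$ and $d=1$, the variable $\xi$ is nondegenerate, so the standardized error law belongs to $\mathcal F$ for large $K$. Thus $(0,1,1)$ is the pseudo-true value, the law is invisible, and Theorem 3.1 applies. ∎
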